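# Confidentiality Without an Honest Neighbor for Average Consensus over Anonymous, Randomly Failing Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing information-theoretic guarantees for exact average consensus require the protected agent to have a neighbor outside the colluding set. We show that this requirement can be removed when links fail at random and agents observe their degrees and messages, but not the identities of their neighbors. Adversaries are honest-but-curious, and the network size and input bounds are known. Our first algorithm retains the perfect confidentiality obtained by Gao and Wang on time-varying directed graphs, and converges geometrically, almost surely, under their assumptions. It also protects agents joined through the coalition by recurring alternating paths of unpredictable links, with an error exponentially small in the length of the masking phase. For independent failures on a periodic, strongly connected schedule in which each iteration has only reliable or only lossy links, we determine the optimal leakage exactly. Every convergent algorithm reveals the sums over certain explicit classes of agents, and a second algorithm reveals nothing more. In particular, on any connected bidirectional network whose links fail independently with fixed probabilities in $(0,1)$, every coalition learns only the total sum.

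## I. Introduction

Average consensus lets $N$ agents compute the mean of their initial values through local communication. It underlies distributed estimation, load balancing, and decentralized learning. On directed graphs the standard method is push-sum [2], whose first messages disclose each agent's value to its out-neighbors.

Several remedies are known. Differential privacy hides initial values at the expense of accuracy [3]. Correlated noise [4], [5] and state decomposition [6] keep the exact average, and either limit what can be inferred or prevent unique recovery. Gupta, Katz, and Chopra [7] obtained perfect indistinguishability on fixed undirected graphs by masking modulo one. In their algorithm a coalition learns only the sum over each component that remains when its members are deleted. Gao and Wang [1] brought this approach to time-varying directed graphs. Their main theorem protects an agent that has an honest in- or out-neighbor in one of the iterations $0,\dots,K$. They also showed that their algorithm exposes an agent whose neighbors all collude. Push-sum with randomized initial iterations remains in use as a building block [8].

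On a fixed graph, the obstruction caused by a colluding vertex cut is classical [9], [10]. The secret-sharing method of [11] treats collusion among all neighbors under a different notion of privacy, since no exact algorithm can then make complete views indistinguishable on a fixed graph. Reconstruction attacks with and without knowledge of neighbor identities are studied in [12].

This paper uses the variation of the graph as a source of secrecy. Suppose that agents $i$ and $l$ have unreliable links to an adversary, which receives exactly one blank message. The adversary does not know which link was present, whereas $i$ and $l$ can tell from their out-degrees. Such ambiguity passes through a coalition along paths whose links alternate in direction. The relevant graph is therefore obtained by *splitting* each adversary into a receiving copy and a sending copy, rather than by deleting it. Compared with [1], we obtain the following results.

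1. Algorithm 1 needs only the parameters $N,a,b,K$ used in [1], where $[a,b]$ contains the inputs. It protects perfectly every agent protected there. It also protects agents joined by recurring alternating paths of unpredictable links, with error exponentially small in $K$ (Theorem 2). Failures may be correlated across links and time, and the agents need not know their law.
2. In the connected periodic failure models of Definition 1, Algorithm 2 achieves zero error against all coalitions at once (Theorem 3), and no convergent algorithm reveals less (Theorem 4). Here the agents know their indices, the period, and a public list of pairs.
3. On a connected bidirectional network with independent failures, no condition on the size or position of the coalition remains (Corollary 2).

The additional protection requires a random graph sequence and unlabeled neighbors. For deterministic sequences, we show that an honest neighbor is necessary for every algorithm, and that the deadline for meeting one cannot be dropped (Theorem 4 and Proposition 1). We do not claim faster convergence than [1].

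The idea that anonymity can create secrets is due to Alpern and Schneider [13]. Ishai et al. [14] developed it for secure computation, including summation, over anonymous channels available to all parties. See also [15] for randomly scheduled population protocols and [16] for key agreement from correlated observations. Here anonymity is only local, and the protected agents may be separated by several layers of colluders. Our proofs use the second-moment argument behind the leftover hash lemma [17], noise with compactly supported Fourier transform as in [18], von Neumann's exchange trick [19], and the standard fact that public discussion preserves conditional independence [20]. To our knowledge, the degree-based masks and the characterization by alternating paths are new.

## II. Preliminaries and Problem Formulation

### A. Graph Representation

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge3$. At iteration $k\ge0$ the agents communicate over a loopless directed graph $\mathcal G(k)=(\mathcal V,\mathcal E(k))$. The graph sequence may be random. It is independent of the initial values and of the agents' mutually independent private randomness, which we call their *coins*. The *indicator* of a link at time $k$ records whether it belongs to $\mathcal E(k)$.

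The *imbalance* of agent $i$ is $d_i(k)=D_i^{in}(k)-D_i^{out}(k)$, its in-degree minus its out-degree. Thus
$$\sum_{i\in\mathcal V}d_i(k)=0. \tag{1}$$

An interval of iterations is a *flooding window* if every agent can reach every other along links used at strictly increasing times in that interval.

**Assumption 1.** There are an integer $W\ge1$ and $\alpha>0$ such that, almost surely, for all large $t$ the interval $[t,2t)$ contains at least $\alpha t$ disjoint flooding windows of length $W$.

The graph sequences of [1] have a strongly connected set of links, each of which appears in every $T$ consecutive iterations. Every interval of length $(N-1)T$ is then a flooding window, so Assumption 1 holds.

**Definition 1.** A *failure model* is a graph sequence with mutually independent indicators and the following property. Let $\mathcal F(k)$ be the set of links that have positive probability at time $k$. Then each iteration is either *reliable*, meaning that every link of $\mathcal F(k)$ has probability one, or *lossy*, meaning that none has. The model is *$T$-periodic* if the probabilities have period $T$, and *connected* if $\bigcup_k\mathcal F(k)$ is strongly connected.

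Every deterministic sequence is a failure model. A connected $T$-periodic failure model satisfies Assumption 1. Indeed, successive intervals of length $(N-1)T$ are flooding windows independently and with the same positive probability, so the strong law of large numbers applies.

**Assumption 2.** At iteration $k$, agent $i$ learns $D_i^{out}(k)$, sends a list of that many messages, and receives a list of $D_i^{in}(k)$ messages. List positions correspond to its current neighbors in increasing order of index. The indices themselves are not supplied.

The algorithm of [1] operates under Assumption 2. If all messages in an iteration are blank, each agent observes only its two degrees.

### B. The Conventional Push-Sum

In push-sum [2] with inputs $y_i$, agent $i$ starts from $(g_i,w_i)=(y_i,1)$. At each iteration it divides this pair into $D_i^{out}(k)+1$ equal parts, sends one on each outgoing link, and adds the received parts to the one it keeps. Hence
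$$\mathbf g(k+1)=\mathbf P(k)\mathbf g(k),\qquad \mathbf w(k+1)=\mathbf P(k)\mathbf w(k).$$
The matrix $\mathbf P(k)$ is column-stochastic, its diagonal is positive, and its nonzero entries are at least $1/N$. Agent $i$ estimates the mean of the inputs by $q_i=g_i/w_i$.

### C. Problem Formulation

**Assumption 3.** The initial values $x_i$ lie in $[a,b]$, where $a<b$. The agents know $a,b,N$ and the iteration number, and can compute with and transmit real numbers.

An *algorithm* specifies each agent's messages and estimate $\pi_i(k)$ as measurable functions of its initial value, coins, and observations so far. The estimate $\pi_i(k)$ uses only iterations before $k$. The algorithm is *correct* for a given law of the graph sequence if, for every $\mathbf x\in[a,b]^N$, all estimates converge almost surely to $\bar x=\frac1N\sum_i x_i$.

A *coalition* $\mathcal A$ is a nonempty proper subset of $\mathcal V$ whose members follow the algorithm and pool their information. The agents in $\mathcal H=\mathcal V\setminus\mathcal A$ are *honest*. The coalition's *view* consists of its members' initial values, coins, degrees, and messages over the entire execution. The coalition knows the law of the graph sequence. For a deterministic sequence it therefore knows every graph, and we recover the setting of [1].

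Let $\Delta(\mathbf x,\tilde{\mathbf x})$ be the total variation distance between the laws of the view under $\mathbf x$ and $\tilde{\mathbf x}$. It is the increasing limit of the distances between the views over finite horizons.

**Definition 2.** Given a partition of $\mathcal H$, the coalition *learns only the sums over its blocks, with error $\delta$*, if $\Delta(\mathbf x,\tilde{\mathbf x})\le\delta$ whenever $\mathbf x,\tilde{\mathbf x}\in[a,b]^N$ agree on $\mathcal A$ and have equal sums on every block.

Theorem 2 of [1] establishes this with $\delta=0$ for one block $\{i,l\}$ and otherwise singleton blocks, provided that $i$ and $l$ are linked at some time $k\le K$.

**Definition 3.** For a set $\mathcal F$ of links, form the *split graph* by replacing each $v\in\mathcal A$ with two vertices. The copy $v^{in}$ carries the links entering $v$, and $v^{out}$ carries those leaving $v$. Then ignore directions. An *$\mathcal A$-alternating path* in $\mathcal F$ is a simple path in the split graph that joins two distinct honest agents and has no honest interior vertex.

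Examples are $i\to l$, $\ i\to v\leftarrow l$, and $i\to v\leftarrow v'\to l$, where $v,v'\in\mathcal A$. Such a path has at most $2|\mathcal A|+1$ links.

The two *phases* of the path are the configuration in which exactly its odd-numbered links are present and the one in which exactly its even-numbered links are present. A *flip* replaces one phase by the other. In either phase, each interior vertex meets exactly one present link of the path. Together with (1), this gives the following property.

> **(F)** Flipping an alternating path from $i$ to $l$ changes $(d_i,d_l)$ by $\pm(1,-1)$, and changes no in-degree or out-degree of any other agent.

## III. The Confidentiality Algorithms and Performance Analysis

We present the first algorithm and analyze its convergence and confidentiality. We then remove its error in periodic failure models and prove a matching converse.

### A. Confidential Average Consensus Algorithm

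Identify $\mathbb T=\mathbb R/\mathbb Z$ with $[0,1)$ through the fractional part $\operatorname{frac}$, and put $\chi(y)=\exp(2\pi\sqrt{-1}\,y)$. For an integer $M\ge1$, the Fejér density on $\mathbb T$ is
$$F_M(y)=\sum_{|m|<M}\Big(1-\frac{|m|}{M}\Big)\chi(my)=\frac{\sin^2(\pi My)}{M\sin^2(\pi y)}. \tag{2}$$
In particular, $F_1$ is uniform. Represent a sample $\zeta$ in $[-1/2,1/2)$, where $F_M(y)\le1/(4My^2)$. Integration gives
$$\Pr\big(|\zeta|>M^{-1/2}\big)\le \tfrac12M^{-1/2}. \tag{3}$$

Fix an integer $K\ge0$ and a number $\nu>0$, with default value $\nu=1/(K+1)$. For $r\ge0$, set
$$t_r=(K+1)8^r,\qquad M_r=\lceil e^{\nu t_r}\rceil,\qquad B_r=2N^2M_r.$$

---

**Algorithm 1: Average consensus with degree-based masks**

1. Agent $i$ sets $\pi_i=a$ and
$$u_i=\frac1{4N}+\frac{x_i-a}{2N(b-a)}.$$
In iterations $0,\dots,K$, it sends an independent uniform element of $\mathbb T$ on each outgoing link. It defines $s_i\in\mathbb T$ as $u_i$ plus all values received minus all values sent.

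2. Stage $r=0,1,\dots$ has three blocks.

   a) *Silent block $[t_r,2t_r)$.* Agent $i$ sends blank messages and computes the integer
   $$z_i=\sum_{k=t_r}^{2t_r-1}B_r^{\,k-t_r}d_i(k).$$

   b) *Agreement block $[2t_r,4t_r)$.* Agent $i$ draws a fresh priority and a fresh seed $\sigma_i$, independent and uniform on $[0,1)$. At each iteration it forwards the priority–seed pair of highest priority that it knows. Let $\sigma_{\lambda(i)}$ be the seed it holds at the end.

   c) *Averaging block $[4t_r,8t_r)$.* Agent $i$ draws a fresh $\zeta_i$ from $F_{M_r}$ and runs push-sum with input
   $$y_i=\operatorname{frac}\big(s_i+z_i\sigma_{\lambda(i)}+\zeta_i\big). \tag{4}$$
   From its final ratio $q_i$ it computes
   $$\pi_i=a+(b-a)\big(2\operatorname{frac}(Nq_i)-\tfrac12\big),$$
   and keeps this estimate until the next stage ends.

---

*Remark 1.* Step 1 is the masking of [1], [7]. Those algorithms then average the $s_i$ directly. Here $s_i$ is released only through (4), under a second mask made from the degrees. A finite block of graphs cannot hide a real number to unlimited precision, so $\zeta_i$ limits the precision of each release.

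### B. Convergence Analysis

We first record a standard contraction estimate.

**Lemma 1.** If push-sum is run with inputs in $[0,1)$ over an interval containing $n$ disjoint flooding windows of length $W$, then its final ratios satisfy
$$\Big|q_i-\frac1N\sum_jy_j\Big|\le(1-N^{-W})^n.$$

*Proof:* The weights are positive and sum to $N$. Over an interval with transition matrix $\boldsymbol\Phi$, the ratios become
$$q_i'=\frac{\sum_j\Phi_{ij}w_jq_j}{\sum_j\Phi_{ij}w_j}.$$
These are convex combinations, so the spread $\max_iq_i-\min_iq_i$ never increases.

In a flooding window, $\Phi_{ij}\ge N^{-W}$ for all $i,j$. The coefficient of $q_j$ is then at least $N^{-W}w_j/N$. These lower bounds do not depend on $i$ and sum to $N^{-W}$, so the spread is multiplied by at most $1-N^{-W}$. The initial spread is less than one, and $\frac1N\sum_jy_j=\frac1N\sum_jw_jq_j$ always lies between the extreme ratios. ∎

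**Theorem 1.** Under Assumptions 1–3, Algorithm 1 is correct. Almost surely, for all $i$ and all large $k$,
$$|\pi_i(k)-\bar x|\le4N(b-a)\gamma^k,\qquad \gamma=\max\big\{e^{-\nu/128},\,(1-N^{-W})^{\alpha/16}\big\}<1.$$

*Proof:* By Assumption 1, (3), and the Borel–Cantelli lemma, the following hold almost surely for all large $r$. The agreement block contains a flooding window. The averaging block contains at least $4\alpha t_r$ disjoint ones. Every noise value satisfies $|\zeta_i|\le e^{-\nu t_r/2}$.

In such a stage all agents hold the same seed, and $\sum_i z_i=0$ by (1). The values exchanged in Step 1 also cancel. With $U=\sum_i u_i\in[1/4,3/4]$, we therefore have
$$\sum_i y_i\equiv U+\sum_i\zeta_i\pmod1.$$
By Lemma 1, the distance from $Nq_i$ to $U+\mathbb Z$ is at most
$$Ne^{-\nu t_r/2}+N(1-N^{-W})^{4\alpha t_r}\le2N\gamma^{64t_r}.$$
Once this is less than $1/4$, it also bounds $|\operatorname{frac}(Nq_i)-U|$. Since $\bar x=a+(b-a)(2U-\frac12)$, the new estimate has error at most $4N(b-a)\gamma^{64t_r}$. It is used for $8t_r\le k<64t_r$, which proves the claim. ∎

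### C. Confidentiality Analysis

Fix $\rho\in(0,1/2]$ and integers $\ell,T\ge1$, and put $\beta=\rho^{2\ell}$. A link is *$\rho$-uncertain at time $k$* if its conditional probability of being present, given all other indicators at all times, lies in $[\rho,1-\rho]$ almost surely. By the chain rule, any prescribed configuration of $h$ such indicators has conditional probability at least $\rho^h$ given all remaining indicators.

**Definition 4.** A pair of distinct honest agents is a *contact* if, with probability one, they are linked in some direction at some time $k\le K$. The pair is a *bridge* if every $T$ consecutive iterations include a time $k$ at which the $\rho$-uncertain links contain an $\mathcal A$-alternating path between them of length at most $\ell$.

The ends of a bridge need never be neighbors. The next lemma shows that their imbalances are hard for the coalition to guess.

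**Lemma 2.** Let $S$ be an interval of $t$ iterations. Let $Z$ consist of all indicators outside $S$ and the degrees of the members of $\mathcal A$ during $S$. Suppose that $\mathbf m\in\mathbb Z^{\mathcal H}$ has $m_i\ne m_l$ for some bridge $\{i,l\}$. Put $c(k)=\sum_{j\in\mathcal H}m_jd_j(k)$ and $\mathbf c=(c(k))_{k\in S}$. Then
$$\mathbb E\Big[\max_{\mathbf v}\Pr(\mathbf c=\mathbf v\mid Z)\Big]\le(1-2\beta)^{\lfloor t/T\rfloor}.$$

*Proof:* Put $n=\lfloor t/T\rfloor$ and $\eta=\rho^\ell$. Choose distinct times $k_1,\dots,k_n\in S$ and corresponding paths $P_1,\dots,P_n$ from $i$ to $l$ as in Definition 4. These choices are not random. Let $J$ be the set of $j$ for which $P_j$ is in one of its two phases at time $k_j$.

Let $Z^+$ consist of $J$ and all indicators except those of $P_j$ at time $k_j$ for $j\in J$. By (F), $Z$ is a function of $Z^+$. By Jensen's inequality, it suffices to prove the bound with $Z^+$ in place of $Z$.

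Given $Z^+$, only the phases of the paths indexed by $J$ are unknown. Flipping $P_j$ changes $c(k_j)$ by $\pm(m_i-m_l)\ne0$, so $\mathbf c$ determines these phases.

Given all indicators other than those of $P_j$ at time $k_j$, each of its phases has probability at least $\eta$. Conditioning further on $j\in J$ can only increase this probability. Thus, given $Z^+$ and the other phases, each phase has probability at most $1-\eta$. The chain rule yields
$$\max_{\mathbf v}\Pr(\mathbf c=\mathbf v\mid Z^+)\le(1-\eta)^{|J|}.$$
Finally, $j\in J$ has probability at least $2\eta$ given the configurations of the other paths. Hence
$$\mathbb E(1-\eta)^{|J|}=\mathbb E\prod_{j=1}^n\big(1-\eta\mathbf 1_{\{j\in J\}}\big)\le(1-2\eta^2)^n.\qquad∎$$

We can now prove the main confidentiality result.

**Theorem 2.** Let Assumptions 2 and 3 hold, and let the graph sequence have any law. Under Algorithm 1, the following hold for every coalition $\mathcal A$.

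(a) It learns only the sums over the components of the graph of contacts on $\mathcal H$, with error $0$. This remains true if it is told the whole graph sequence.

(b) If $\nu\le\max\{1/(K+1),\,\rho^{2\ell}/(NT)\}$, it learns only the sums over the components of the graph of contacts and bridges on $\mathcal H$, with error
$$\delta=2^{N+1}\exp\Big(-\frac{\rho^{2\ell}(K+1)}{2T}\Big). \tag{5}$$

*Proof:* The algorithm is defined for every real vector $\mathbf u$, so we compare such vectors, always keeping their entries on $\mathcal A$ fixed. For any graph on $\mathcal H$, the vectors with zero sum on each component are spanned by the differences $\mathbf e_i-\mathbf e_l$ of unit vectors along its edges. By the triangle inequality, it is enough to show two things. A change along a contact gives distance $0$, and a change with zero sum on each component of the graph of bridges gives distance at most $\delta$.

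**Part 1: Contacts.** Let $\tilde{\mathbf u}=\mathbf u+\theta(\mathbf e_i-\mathbf e_l)$ for a contact $\{i,l\}$. Condition on the graph sequence and select a link between these agents at a time $k\le K$. Add $\theta$ to the value sent on it if it goes from $i$ to $l$, and subtract $\theta$ otherwise. This preserves the law of the coins and exactly offsets the change in $\mathbf u$. All $s_j$ and the whole view are unchanged. This proves (a).

**Part 2: Reduction to one stage.** Let $\tilde{\mathbf u}-\mathbf u$ have zero sum on each component of the graph of bridges. Use the same coins in Step 1, so that $\tilde{\mathbf s}-\mathbf s\equiv\tilde{\mathbf u}-\mathbf u$. Define execution $r$ to use $\tilde{\mathbf s}$ in stages before $r$ and $\mathbf s$ in the remaining stages. Let $\delta_r$ be the distance between the views in executions $r$ and $r+1$.

Execution $0$ is the execution with $\mathbf u$. Before time $t_R$, execution $R$ produces the view corresponding to $\tilde{\mathbf u}$. The distance between the two complete views is therefore at most $\sum_r\delta_r$.

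Fix $r$ and write $t,M,B$ for $t_r,M_r,B_r$. Take $Z$ as in Lemma 2 for the silent block of stage $r$. Let $\boldsymbol\sigma$ be the vector of seeds of this stage. Let $\Omega$ contain all coins except $\boldsymbol\sigma$ and the honest agents' noise values in this stage.

In executions $r$ and $r+1$, the view is the same function of $(Z,\Omega,\boldsymbol\sigma,\mathbf y_{\mathcal H})$, where $\mathbf y_{\mathcal H}$ contains the honest values (4) of stage $r$. Moreover, $\mathbf s$, $\tilde{\mathbf s}$, and $\lambda$ are determined by $(Z,\Omega)$. Since the coins are independent of the graphs, the conditional law of the graphs given $(Z,\Omega,\boldsymbol\sigma)$ depends only on $Z$.

**Part 3: One stage.** For $\mathbf m\in\mathbb Z^{\mathcal H}$ with $\|\mathbf m\|_\infty<M$, define
$$\varphi(\mathbf m)=\prod_{i\in\mathcal H}\Big(1-\frac{|m_i|}{M}\Big),\qquad \psi(\mathbf m)=\mathbb E\Big[\chi\Big(\sum_{i\in\mathcal H}m_iz_i\sigma_{\lambda(i)}\Big)\,\Big|\,Z,\Omega,\boldsymbol\sigma\Big].$$
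By (2), the conditional density of $\mathbf y_{\mathcal H}$ in execution $r$ is
$$f(\mathbf y)=\sum_{\|\mathbf m\|_\infty<M}\varphi(\mathbf m)\psi(\mathbf m)\chi\big(\mathbf m\cdot(\mathbf s_{\mathcal H}-\mathbf y)\big).$$
In execution $r+1$ it is the density $\tilde f$ obtained by substituting $\tilde{\mathbf s}$ for $\mathbf s$.

If $\mathbf m$ is constant on each component of the graph of bridges, its terms in $f$ and $\tilde f$ coincide. Let $\mathcal M$ be the set of remaining vectors. The Cauchy–Schwarz inequality and Parseval's identity give
$$\delta_r^2\le\tfrac14\,\mathbb E\|f-\tilde f\|_2^2\le\sum_{\mathbf m\in\mathcal M}\mathbb E|\psi(\mathbf m)|^2. \tag{6}$$

Draw a second copy of the silent block, conditionally independent of the first given $Z$ and independent of the coins. Mark its quantities with primes. The seeds are independent and uniform, and are independent of both copies and of $\lambda$. Therefore
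$$\mathbb E|\psi(\mathbf m)|^2=\mathbb E\,\chi\Big(\sum_{j\in\mathcal V}\sigma_j\sum_{i\in\mathcal H:\,\lambda(i)=j}m_i(z_i-z_i')\Big)$$
is the probability that every inner sum is zero. On that event, adding the inner sums gives
$$\sum_{k=t}^{2t-1}B^{\,k-t}\big(c(k)-c'(k)\big)=0.$$
The integers $c(k)-c'(k)$ have absolute value at most $2N(N-1)M<B$. The first nonzero one would have to be divisible by $B$, so all of them vanish. Lemma 2 now yields
$$\mathbb E|\psi(\mathbf m)|^2\le\Pr(\mathbf c=\mathbf c')=\mathbb E\sum_{\mathbf v}\Pr(\mathbf c=\mathbf v\mid Z)^2\le e^{-2\beta\lfloor t/T\rfloor}.$$
This argument does not require the agents to have agreed on one seed. Since $|\mathcal M|\le(2M)^N\le4^Ne^{N\nu t}$ and $\beta\le1/4$, inequality (6) gives
$$\delta_r\le2^Ne^{1/4}\exp\Big(\frac{N\nu t_r}{2}-\frac{\beta t_r}{T}\Big). \tag{7}$$

**Part 4: Summation.** Put $\kappa=\exp(-\beta(K+1)/(2T))$. We may assume $\kappa\le1/2$, since otherwise $\delta>1$. If $\nu\le\beta/(NT)$, then (7) and $8^r\ge1+7r$ give
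$$\sum_r\delta_r\le2^Ne^{1/4}\sum_r\kappa^{8^r}\le\frac{2^Ne^{1/4}\kappa}{1-\kappa^7}\le2^{N+1}\kappa=\delta.$$
In the remaining case, $\beta/(NT)<\nu\le1/(K+1)$. Then $\beta(K+1)/T<N$, so $\delta>2^{N+1}e^{-N/2}>1$ and there is nothing to prove. ∎

*Remark 2.* For deterministic sequences, part (a) contains the guarantee of [1, Theorem 2], in the componentwise form known for fixed graphs from [7]. Part (b) is the additional protection. With the default $\nu$, it holds simultaneously for all $\rho,\ell,T$, and the rate in Theorem 1 depends on $K$. If these three quantities are known, the choice $\nu=\rho^{2\ell}/(NT)$ makes that rate independent of $K$.

### D. Perfect Confidentiality

**Definition 5.** In a failure model, join two honest agents if some $\mathcal F(k)$ contains a link between them, or if $\mathcal F(k)$ contains an $\mathcal A$-alternating path between them for some lossy $k$. The components of the resulting graph on $\mathcal H$ are the *classes* of $\mathcal A$.

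Call a pair $\{i,l\}\subset\mathcal V$ *feasible* if, for some lossy $k$, it is joined by a $(\mathcal V\setminus\{i,l\})$-alternating path in $\mathcal F(k)$. The list $\mathcal L$ of feasible pairs does not depend on the coalition. For every $\mathcal A$, it contains each honest pair joined by an $\mathcal A$-alternating path at a lossy time.

In the next algorithm, the agents know their own indices, the period $T$, and $\mathcal L$. We take $K+1$ to be a multiple of $2T$. Each silent block can then be partitioned into $t_r/2$ *couples* of iterations $(k,k+T)$.

---

**Algorithm 2: Perfectly confidential average consensus**

Run Algorithm 1 with the following changes in each stage.

a) In the silent block, agent $i$ assigns a symbol to each couple. The symbol is $0$ if its pair of degrees is the same at both times, $1$ if its imbalance differs, and $2$ otherwise.

b) In the agreement block, the agents flood their indices and symbol lists. A couple *belongs to* $\{i,l\}$ if these two agents have symbol $1$ and all others have symbol $0$. Let $n$ be the least number of couples belonging to a pair in $\mathcal L$, with $n=t_r/2$ if $\mathcal L$ is empty. Put $M=\max\{1,2^{n-1}\}$.

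c) For the $j$th couple $(k,k+T)$ belonging to $\{i,l\}$, let $\xi_{il}^j=\operatorname{sgn}(d_i(k)-d_i(k+T))$. An agent holding all $N$ lists draws $\zeta_i$ from $F_M$ and replaces (4) by
$$y_i=\operatorname{frac}\Big(s_i+\sum_{l:\{i,l\}\in\mathcal L}\ \sum_{j=1}^n2^{-j-1}\xi_{il}^j+\zeta_i\Big). \tag{8}$$
Any other agent uses an independent uniform $y_i$.

---

**Theorem 3.** Under Assumptions 2 and 3, Algorithm 2 is correct in every connected $T$-periodic failure model, and converges geometrically almost surely. Every coalition learns only the sums over its classes, with error $0$.

*Proof:* **Part 1: Convergence.** Fix a feasible pair, together with a lossy time and a path witnessing this. Consider a couple in the same residue class modulo $T$. With a fixed positive probability, its two graphs agree off the path and put the path in opposite phases. By (F), the couple then belongs to the pair.

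Stage $r$ has $t_r/(2T)$ independent couples in that residue class. By Hoeffding's inequality and the Borel–Cantelli lemma, there is $\nu'>0$ such that, almost surely, $M\ge e^{\nu't_r}$ for all large $r$. By Assumption 1, all lists also reach all agents for all large $r$. Equation (1) gives $\xi_{li}^j=-\xi_{il}^j$, so the masks in (8) cancel. Conditionally on the graph sequence, the proof of Theorem 1 now applies with $\nu'$ in place of $\nu$.

**Part 2: Confidentiality.** Honest agents linked at a reliable time form a contact, since $K+1\ge T$. Part 1 of the proof of Theorem 2 applies to them unchanged. It remains to treat a difference $\tilde{\mathbf u}-\mathbf u$ with zero sum on each component of $(\mathcal H,\mathcal L_{\mathcal H})$, where $\mathcal L_{\mathcal H}$ consists of the honest pairs in $\mathcal L$.

Let $Z^*$ contain all coins except those used by honest agents in step c). Let it also contain the whole graph sequence, except for the order of the two graphs in each couple belonging to a pair in $\mathcal L_{\mathcal H}$.

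Exchanging the graphs of such a couple preserves all symbols and all degrees of coalition members, and reverses its sign $\xi_{il}^j$. The two graphs of a couple are independent and identically distributed, and different couples are independent. Given $Z^*$, these signs are therefore independent and uniform, with one sign per couple.

The view is a function of $Z^*$ and the vectors $\mathbf y_{\mathcal H}$ of all stages. This function is the same under $\mathbf u$ and $\tilde{\mathbf u}$. The vectors of different stages are conditionally independent, so it suffices to compare their conditional laws in one stage.

An honest agent lacking a list can be regarded as using (8) with uniform noise. Put $M_i=1$ for such an agent and $M_i=M$ otherwise. These numbers and $n$ are determined by $Z^*$. For $\mathbf m\in\mathbb Z^{\mathcal H}$,
$$\mathbb E[\chi(\mathbf m\cdot\mathbf y_{\mathcal H})\mid Z^*]=\chi\big(\mathbf m\cdot(\mathbf s_{\mathcal H}+\mathbf h)\big)\prod_{i\in\mathcal H}\Big(1-\frac{|m_i|}{M_i}\Big)_+\prod_{\{i,l\}\in\mathcal L_{\mathcal H}}\prod_{j=1}^n\cos\frac{\pi(m_i-m_l)}{2^j}.$$
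Here $\mathbf h$ collects the masks shared with coalition members, and is determined by $Z^*$.

Suppose that this coefficient is nonzero. Then $\|\mathbf m\|_\infty<M$, so $|m_i-m_l|<2^n$ for all $i,l\in\mathcal H$. If $m_i\ne m_l$ for a pair in $\mathcal L_{\mathcal H}$, their difference is an odd multiple of $2^{j-1}$ for some $1\le j\le n$. The corresponding cosine is then zero, a contradiction.

Thus $\mathbf m$ is constant on each component, and $\chi(\mathbf m\cdot\mathbf s_{\mathcal H})=\chi(\mathbf m\cdot\tilde{\mathbf s}_{\mathcal H})$. All Fourier coefficients agree under the two inputs, so the conditional laws agree. ∎

### E. Optimality of the Leakage

We next show that no algorithm can hide the class sums.

**Lemma 3.** Consider any algorithm under Assumption 2 in any failure model. Let $\mathcal B$ be a class of $\mathcal A$ and put $\mathcal C=\mathcal H\setminus\mathcal B$. Fix $\mathbf x_{\mathcal A}$, and draw $\mathbf x_{\mathcal B}$ and $\mathbf x_{\mathcal C}$ independently. Then they are conditionally independent given the view, over any finite or infinite horizon.

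*Proof:* At a lossy time $k$, no component of the split graph of $\mathcal F(k)$ meets both $\mathcal B$ and $\mathcal C$. Otherwise, a shortest path between these sets would be $\mathcal A$-alternating. Call a component *left* if it meets $\mathcal B$, and *right* otherwise.

Let $X$ contain the initial values and coins of $\mathcal B$, and the indicators of the left components at all lossy times. Define $Y$ likewise from $\mathcal C$ and the right components. Then $X$ and $Y$ are independent given the coalition's initial values and coins.

Reveal the rest of the view one item at a time. We show by induction on the iteration that each item is determined by the preceding view and just one of $X,Y$. At the same time, we show that the histories of $\mathcal B$ are determined by $X$ and the view so far, and those of $\mathcal C$ by $Y$ and the view so far.

At a reliable time the graph is known. Reveal the coalition's incoming messages individually. Each is determined by its sender's history. No link joins $\mathcal B$ to $\mathcal C$, so the assertion about histories is preserved.

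At a lossy time, first reveal the out-degree of each $v\in\mathcal A$. It depends only on links in the component of $v^{out}$. The lists sent by the coalition are now determined by the view. Next reveal the list received by each $v\in\mathcal A$. It is determined by the indicators in the component of $v^{in}$ and the lists sent from that component, because the ordering in Assumption 2 involves only links at the same split vertex. All honest senders in that component lie on its side. The same reasoning applies to the lists received by honest agents. This completes the induction.

If $X$ and $Y$ are independent given $V$, they remain independent when a function of $(X,V)$, or of $(Y,V)$, is added to $V$. This proves the claim for finite horizons. Martingale convergence extends it to the complete view. ∎

**Theorem 4.** Under Assumptions 2 and 3, consider any algorithm that is correct in a given failure model. If $\mathbf x$ and $\tilde{\mathbf x}$ agree on $\mathcal A$ and have different sums on some class of $\mathcal A$, then $\Delta(\mathbf x,\tilde{\mathbf x})=1$.

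*Proof:* Let $\mathcal B$ be that class and put $\mathcal C=\mathcal H\setminus\mathcal B$. Use one fair coin to take the inputs of $\mathcal B$ from $\mathbf x$ or $\tilde{\mathbf x}$, and an independent fair coin to do the same for $\mathcal C$.

By correctness, the view determines the total sum almost surely. By Lemma 3, the sums over $\mathcal B$ and $\mathcal C$ are independent given the view. Independent random variables with a constant sum are constant. Hence the sum over $\mathcal B$ is almost surely a function of the view. Both $\mathbf x$ and $\tilde{\mathbf x}$ have positive probability, so this function distinguishes them with certainty. ∎

For deterministic sequences, Theorem 4 extends the impossibility in [1, Theorem 3] from one algorithm to all algorithms. For periodic models it matches the preceding theorems.

**Corollary 1.** Under Assumptions 2 and 3, consider a connected $T$-periodic failure model, and let $2T$ divide $K+1$. Let $\mathbf x,\tilde{\mathbf x}$ agree on $\mathcal A$.

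- If their class sums differ, then $\Delta=1$ for every correct algorithm.
- If their class sums agree, then $\Delta=0$ for Algorithm 2. For Algorithm 1 with the default $\nu$, the distance is at most (5), with $\ell=2|\mathcal A|+1$ and any $\rho\in(0,1/2]$ such that all lossy links have probabilities in $[\rho,1-\rho]$.

*Proof:* Every pair joined in Definition 5 is a contact or a bridge. Apply Theorems 2–4. ∎

**Corollary 2.** Under Assumptions 2 and 3, suppose that a $T$-periodic failure model has a lossy iteration $k$ for which $\mathcal F(k)$ is bidirectional and connects $\mathcal V$. Under Algorithm 2, every coalition learns only the total sum, with error $0$. The agents need not know the links or their probabilities.

*Proof:* Any simple undirected path in $\mathcal F(k)$ can be oriented alternately. Thus $\mathcal L$ consists of all pairs. Cutting such a path at its honest vertices shows that $\mathcal H$ is a single class for every $\mathcal A$. Apply Theorem 3. ∎

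*Remark 3.* The conclusion of Corollary 2 can also be obtained when the two directions of each edge fail together. All imbalances are then zero, so we use degree parities. Symbol $1$ now means that the parity of the degree changes, and an agent with symbol $0$ also announces its parity. For a couple $(k,k+T)$ belonging to $\{i,l\}$ with $i<l$, set $\xi_{il}^j=-\xi_{li}^j=(-1)^{D_i^{out}(k)}$. Agent $l$ can compute this sign because the degrees have even sum. Exchanging the two graphs preserves the announcements and reverses the sign. The two phases of any undirected path from $i$ to $l$ produce such a couple with positive probability. The proof of Theorem 3 therefore applies.

## IV. Results Validation

We examine three networks analytically. No simulations are used.

*A star.* Let the center of a bidirectional star be the only adversary. Suppose that all links are present at even times, and each is present independently with probability $1/2$ at odd times. Every realization satisfies the connectivity assumptions of [1], and no leaf ever has an honest neighbor. Any two leaves form a bridge with $\rho=1/2$ and $\ell=T=2$. Algorithm 1 therefore reveals only the total sum with error $2^{N+1}e^{-(K+1)/64}$, and Algorithm 2 does so with error zero.

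The algorithm of [1] does not achieve this in the same model. The proof of [1, Theorem 3] computes a leaf's value from the view and a finite initial segment of the graph sequence. There are countably many such segments, so the view confines $x_i$ to a countable set. Fix $\mathbf x$. By Fubini's theorem, Lebesgue-almost every value $\tilde x_i$ lies in that set with probability zero. It lies there with probability one when it is the true value. Thus $\Delta(\mathbf x,\tilde{\mathbf x})=1$ for almost every alternative value of the leaf.

*A directed ring.* Each copy $v^{in}$ or $v^{out}$ meets only one link, so no alternating path crosses the coalition. By Theorem 4, an agent between two colluders is exposed even when links fail at random.

*A path.* This network shows that three features of Theorem 2 cannot be removed: the deadline for contacts, the positive error for bridges, and the exponential cost of long bridges.

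**Proposition 1.** Let Assumptions 2 and 3 hold. Let $\mathcal F$ be the bidirectional path $1,2,\dots,N$ and let $\mathcal A=\{2,\dots,N-1\}$. Let $\mathbf x,\tilde{\mathbf x}$ agree on $\mathcal A$, with $(x_1,x_N)=(a,b)$ and $(\tilde x_1,\tilde x_N)=(b,a)$. In the *random path*, each link of $\mathcal F$ is present independently with probability $1/2$ at every time.

(a) Suppose that an algorithm is correct on the constant sequence $\mathcal F$. For each $\epsilon>0$ there is $\tau$ such that $\Delta\ge1-\epsilon$ on every deterministic sequence that equals $\mathcal F$ before time $\tau$. This includes sequences in which agents $1$ and $N$ are linked at all later times.

(b) The same algorithm has $\Delta>0$ on the random path.

(c) Suppose that an algorithm on the random path satisfies $\Pr\big(|\pi_2(\tau)-\bar x|\ge\frac{b-a}{2N}\big)\le\epsilon$ for all inputs. Then $\Delta\ge1-4\epsilon-\tau2^{3-N}$.

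*Proof:* (a) On the constant sequence, Theorem 4 gives distance one. The distance between the views before some finite time $\tau$ is therefore at least $1-\epsilon$. These views do not depend on later graphs.

(b) Take $\tau$ from (a) with $\epsilon=1/2$. With probability $4^{-(N-1)\tau}$, all links are present before time $\tau$. The coalition recognizes this event from its degrees, since every link meets $\mathcal A$. Hence $\Delta\ge\frac12\,4^{-(N-1)\tau}$.

(c) Let $V^*$ be the view before time $\tau$, together with the graphs before that time. Draw the two end inputs independently and uniformly from $\{a,b\}$. By Lemma 3, applied to each fixed graph history, they are independent given $V^*$.

Rounding $\pi_2(\tau)$ determines their sum with error probability at most $\epsilon$. Thus the first input can be guessed with that error from $V^*$ and the last input. By conditional independence, it can be guessed equally well from $V^*$ alone. The error probabilities of this guess under $\mathbf x$ and $\tilde{\mathbf x}$ sum to at most $4\epsilon$. The two laws of $V^*$ are therefore at distance at least $1-4\epsilon$.

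The links of $\mathcal F$ form two alternating paths of length $N-1$. If one of these is not in a phase, some interior vertex meets zero or two present links. The coalition's degrees then determine every link on that path. Each path is in a phase with probability $2^{2-N}$. Hence the view determines $V^*$ outside an event of probability at most $\tau2^{3-N}$. This event is visible to the coalition and independent of the inputs, so it accounts for at most $\tau2^{3-N}$ of the distance. ∎

Part (b) explains why two algorithms are needed. No algorithm can both converge on all the deterministic sequences of [1] and give the perfect confidentiality of Corollary 2.

## V. Conclusions

When neighbors are unlabeled and links fail at random, exact average consensus can protect agents whose neighbors all collude. Algorithm 1 keeps the confidentiality guarantee of Gao and Wang and extends it along alternating paths of uncertain links, with exponentially small error. In connected periodic failure models, Algorithm 2 reveals exactly the class sums that every correct algorithm must reveal. Both algorithms converge geometrically almost surely. Their rates can be slow, and the best rate compatible with this leakage remains open.
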